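# Beyond storage capacity in a single model neuron: The cost of keeping stably selected patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical perceptron with $N$ couplings, Gaussian patterns and the error counting cost is studied at any load and stability bound where the minimal error per pattern is positive. Suppose a rule selects a fixed fraction of the patterns, and its choice changes little when about $k$ random patterns are redrawn, $k$ being at least a large constant. We prove that, with probability as close to one as desired, every coupling vector storing the selected patterns makes at least a constant times $k$ more errors than the optimum. Consequently, algorithms of degree $D$ leave an excess of order at least $N/D$, up to degrees proportional to $N$. No overlap gap is assumed. For a positive stability bound and sufficiently small gain, depending on the patterns, we deduce that the algorithm simulated by Györgyi and Reimann misses the optimum by an extensive amount, however long it runs. The proof uses the recently established Parisi formula for the free energy.

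Keywords: *neural networks, perceptron, storage capacity, noise stability, lower bounds*

## I. Introduction

Gardner and Derrida [1] asked how many random patterns a single neuron can store, and how few errors it can make once that capacity is exceeded. The second question proved the harder one. Beyond capacity the replica symmetric solution is unstable [2], and so are the schemes with finitely many steps of symmetry breaking [3]. Györgyi and Reimann [4] proposed a solution with continuous replica symmetry breaking. Their free energy formula has recently been proved for Gaussian patterns and bounded continuous potentials [5].

Ref. [4] also tested the theory with an algorithm of Wendemuth [6], which starts from the Hebb vector and always works on the least unstable pattern. At unit load and unit stability bound, the error per pattern came down from an earlier $0.21$ to $0.15$, against the theoretical $0.1358$. The cause of the remaining difference was left open. Among the candidates were premature halting, trapping in a local optimum, and the intrinsic hardness of the task.

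At small gain this algorithm does not abandon a pattern it has stored, so its initial condition commits it to part of the training set. This suggests a general question. Can a simple rule name even one percent of the patterns that may be kept at no cost, if unlimited computation is allowed afterwards? We show that no noise-stable rule can.

The closest rigorous results concern algorithms that output the couplings themselves. For smooth potentials, Montanari and Zhou [7] found what a class of message passing algorithms achieves, and it approaches the Parisi value under a no-overlap-gap condition. Huang, Sellke and Sun [8] determined the best value attainable by Lipschitz algorithms. Their threshold separates such algorithms from the optimum only where the two values differ. Low-degree and stable algorithms are also known to fail on problems with an overlap gap [9,10], to miss stable local optima of spin glasses [10], and to be unreliable at finding isolated solutions of the binary perceptron [11].

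The present bound holds at every point beyond capacity, whether or not there is an overlap gap. It is quantitative in the stability of the rule, and it already applies to naming a small part of an optimal training set. To our knowledge no bound of this kind was available.

In Sec. II we state the main result. Sec. III extracts one property of nearly optimal couplings from the Parisi formula. In Sec. IV we use it to show that almost every pattern is misclassified by one of a bounded number of low-lying states. Sec. V completes the proof, and Sec. VI treats low-degree algorithms and the simulation of Ref. [4].

## II. The storage problem and stable selection rules

We absorb the outputs into the inputs and normalize the couplings to unit length. The patterns $g^1,\dots,g^M$, with $M=\lfloor\alpha N\rfloor$, are independent standard Gaussian vectors in $\mathbb R^N$ and form the rows of a matrix $G$. The local stabilities and the number of errors are

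$$\Delta^\mu(J)=g^\mu\cdot J,\qquad H(J)=\sum_\mu V(\Delta^\mu(J)),\qquad V(x)=\mathbf 1\{x<\kappa\}.$$

Let $H_*=\min_{|J|=1}H(J)$. We shall see that $H_*/M$ converges in probability to a number $\varepsilon=\varepsilon(\alpha,\kappa)$. *Beyond capacity* means $\varepsilon>0$. This holds whenever

$$\alpha>\alpha_c(\kappa)=1/\mathbb E(\kappa-Z)_+^2,\tag{2.1}$$

where $Z$ is standard normal. For $\kappa\ge0$, $\alpha_c$ is Gardner's capacity.

A *selection rule* is a measurable map $a(G)\in[0,1]^M$, for instance the indicator of a set of patterns. It may use an independent random seed. Let $G^\tau$ arise from $G$ by redrawing each pattern independently with probability $\tau$. With the seed held fixed, the sensitivity of the rule is

$$\sigma_\tau(a)=M^{-1}\,\mathbb E\,|a(G)-a(G^\tau)|^2 .$$

**Theorem 1.** *Let $\varepsilon(\alpha,\kappa)>0$, $\delta\in(0,1)$ and $b\in\mathbb R$. There is $c=c(\alpha,\kappa,\delta,b)>0$ with the following property. If $1/(cN)\le\tau\le1$ and $\sigma_\tau(a)\le c$, then the probability is at most $\delta$ that $\sum_\mu a_\mu\ge\delta M$ and some unit vector $J$ satisfies*

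$$H(J)\le H_*+c\tau N,\qquad \sum_\mu a_\mu\mathbf 1\{\Delta^\mu(J)<b\}\le cM.\tag{2.2}$$

For $b=\kappa$, this says that storing the selected patterns, even with $cM$ exceptions, costs more than $c\tau N$ extra errors. Nothing is assumed about how $J$ is found.

The range of $\tau$ is optimal up to the constant, since the rule that selects the patterns stored by a ground state has $\sigma_\tau\le\tau M$. For fixed $\tau$, an excess of order $N$ is the largest possible. We do not know whether $\tau N$ is the true order in between.

Below, $C$ denotes constants independent of $N$, and minimizers are chosen measurably. We use standard Gaussian concentration and comparison inequalities [12], including the bound $\|G\|\le C\sqrt N$, which holds with probability tending to one. We put

$$W(x)=\min\{1,(x-\kappa)_+\},\qquad \psi(x)=\min\{1,(b-x)_+\}.$$

## III. The Parisi formula and a surplus of large stabilities

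In the replica symmetric solution, the density of stabilities above $\kappa$ is exactly Gaussian. We show here that nearly optimal couplings have a surplus of large stabilities.

Let $\mathcal N$ be the set of finite nonzero measures $\nu=y(q)\,dq+\eta\,\delta_1$ on $[0,1]$, with $y\ge0$ nondecreasing and $\eta\ge0$. For a bounded potential $U$, define

$$f(U,\nu)=\inf_v\mathbb E\Big[U\Big(B_1+\int v\,d\nu\Big)+\frac12\int v^2d\nu\Big],\qquad \mathcal P(U,\nu)=\alpha f(U,\nu)-\frac12\int_0^1\frac{dq}{\nu[q,1]}.$$

Here $B$ is a standard Brownian motion and the control $v$ is progressively measurable.

We use the main theorem of Ref. [5], which in this notation reads as follows. For bounded continuous $U$ and $\beta>0$, with $dJ$ the uniform probability measure on the sphere,

$$-\frac1{\beta N}\ln\int e^{-\beta\sum_\mu U(\Delta^\mu)}dJ\ \longrightarrow\ \sup_x\Big\{\alpha f(U,\beta x\,dq)-\frac1{2\beta}\int_0^1\Big[\frac1{\int_q^1x}-\frac1{1-q}\Big]dq\Big\}\tag{3.1}$$

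in probability. The supremum is over nondecreasing $x:[0,1]\to[0,1]$. The passage to zero temperature follows the usual route for spin glasses [13] and gives the form conjectured in Refs. [4,7].

**Lemma 1.** *The ratio $H_*/M$ converges in probability to a constant $\varepsilon$. If $\varepsilon>0$, then $\alpha\varepsilon=\max_{\mathcal N}\mathcal P(V,\nu)$. Moreover, for $U=V+tW$ with $0\le t\le1$, and every $\nu\in\mathcal N$,*

$$N^{-1}\min_J\sum_\mu U(\Delta^\mu)\ge\mathcal P(U,\nu)-o(1)\quad\text{in probability}.\tag{3.2}$$

*Proof.* We first record two continuity properties for $0\le U\le2$. Let $m=\nu[0,1]$. Only controls with $\mathbb E\int v^2d\nu\le4$ matter. Adding the constant $h/m$ to the control therefore gives

$$|f(U(\cdot+h),\nu)-f(U,\nu)|\le 2|h|/\sqrt m+h^2/2m.\tag{3.3}$$

Next, $f(U,\cdot)$ is weakly continuous on $\mathcal N$ for Lipschitz $U$. To see this, let $\nu^q$ be $\nu$ with the mass of $(q,1]$ moved to $1$. If $B_1$ is replaced by $B_q$, the control problems for $\nu$ and $\nu^q$ have the same value, because after time $q$ a control constant in time is best. Hence

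$$|f(U,\nu)-f(U,\nu^q)|\le2\,\mathrm{Lip}(U)\sqrt{1-q}.$$

By monotonicity of the densities, nonzero weak limits stay in $\mathcal N$, and $\nu_n\to\nu$ implies $y_n\to y$ in $L^1[0,q]$ and $\nu_n(q,1]\to\nu(q,1]$. Now take $\sqrt y\,v$ and $\sqrt{\nu(q,1]}\,v_1$ as the controls. The quadratic cost no longer depends on the measure, so Cauchy–Schwarz gives $f(U,\nu_n^q)\to f(U,\nu^q)$. Letting $q\to1$ proves continuity.

Put $V_n(x)=\min\{1,n(\kappa-x)_+\}$ and $V_n^+=V_n(\cdot-1/n)$, so that $V_n\le V\le V_n^+$. By (3.3), $f(V_n+tW,\nu)\to f(V+tW,\nu)$ uniformly for $m$ bounded away from zero. Thus weak continuity also holds for $V+tW$.

For Lipschitz $U$ the cost is $CN$-Lipschitz in $J$, with probability tending to one. Integrating over a cap of radius $1/\beta$ shows that the left side of (3.1) is within $O(\beta^{-1}\ln\beta)$ of the minimal cost divided by $N$. The latter therefore converges to the $\beta\to\infty$ limit $e(U)$ of the right side.

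If $y$ is bounded and $\eta>0$, take $\beta x=y$ on $[0,1-\eta/\beta)$ and $x=1$ afterwards. This gives $e(U)\ge\mathcal P(U,\nu)$. For general $\nu$, truncate $y$ at height $n$ and put the removed mass, plus $1/n$, at $1$. This increases $\nu[q,1]$ and converges weakly, so the inequality persists. Applying it to $V_n+tW$ proves (3.2).

Finally, let $e_+=\lim_n e(V_n^+)$, which bounds $H_*/N$ from above in the limit. If $e_+=0$, then $\varepsilon=0$. Otherwise choose $\beta_n\to\infty$ and $x_n$ so that the expression in braces in (3.1), with $U=V_n^+$, tends to $e_+$.

The measures $\nu_n=\beta_nx_n\,dq$ have bounded mass. Indeed, the integrand in (3.1) is nonnegative, and constant controls show that $f(V_n^+,\nu)\to0$ as $m\to\infty$, uniformly in $n$. Let $\nu$ be a weak limit point. By Fatou's lemma, $\frac12\int dq/\nu[q,1]$ is at most the lower limit of the subtracted terms. These are bounded, so $\nu\ne0$. Continuity and (3.3) now give $e_+\le\mathcal P(V,\nu)$. Together with (3.2), this proves the lemma. ∎

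Write $\varphi_\eta(x)=\min\{1,(\kappa-x)_+^2/2\eta\}$. Then $\mathcal P(V,\eta\delta_1)=\alpha\,\mathbb E\varphi_\eta(Z)-1/2\eta$. Under (2.1) this is positive for large $\eta$, as announced.

The next lemma is a variational form of Bouten's instability [2].

**Lemma 2.** *If $\varepsilon>0$, every maximizer of $\mathcal P(V,\cdot)$ has $\nu[0,q]>0$ for some $q<1$.*

*Proof.* Otherwise $\nu=\eta\delta_1$. Consider $\nu_m=m\mathbf 1_{[1-h,1]}dq+(\eta-mh)\delta_1$ for small $m>0$. By the Boué–Dupuis formula [14],

$$f(V,\nu_m)=-\frac1m\,\mathbb E\ln\mathbb E\big[e^{-m\varphi_{\eta-mh}(B_1)}\,\big|\,B_{1-h}\big].$$

Let $\hat\varphi_n$ be the coefficients of $\varphi_\eta$ in the orthonormal Hermite basis. Since $\partial_\eta\varphi_\eta=-\frac12(\varphi_\eta')^2$ almost everywhere,

$$\begin{aligned}\frac{d}{dm}\mathcal P(V,\nu_m)\Big|_{0+}&=\frac\alpha2\Big[h\,\mathbb E\varphi_\eta'(Z)^2-\mathbb E\,\mathrm{Var}\big(\varphi_\eta(B_1)\,|\,B_{1-h}\big)\Big]-\frac{h^2}{4\eta^2}\\&=\frac\alpha2\sum_n\hat\varphi_n^2\big[nh-1+(1-h)^n\big]-\frac{h^2}{4\eta^2}.\end{aligned}$$

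The function $\varphi_\eta'$ has a jump, so $\sum_n n(n-1)\hat\varphi_n^2=\infty$. By Fatou's lemma, the displayed sum divided by $h^2$ diverges as $h\to0$. The derivative is thus positive for small $h$, a contradiction. ∎

**Lemma 3.** *If $\varepsilon>0$, there is $c_1>0$ such that any random unit vectors with $H(J)-H_*=o(N)$ in probability satisfy, with probability tending to one,*

$$M^{-1}\sum_\mu W(\Delta^\mu(J))\ge\mathbb EW(Z)+3c_1.$$

*Proof.* Let $\nu$ be a maximizer. It suffices to find $t\in(0,1]$ and $c_1>0$ with

$$f(V+tW,\nu)\ge f(V,\nu)+t\,[\mathbb EW(Z)+4c_1],$$

for then we subtract $H(J)/N\to\mathcal P(V,\nu)$ from (3.2).

Suppose there are none. Taking $t^2$-optimal controls for $V+tW$ as $t\to0$, we obtain controls $v^n$ whose cost for $V$ tends to $f(V,\nu)$ and whose endpoints $X_n=B_1+\int v^nd\nu$ obey $\limsup\mathbb EW(X_n)\le\mathbb EW(Z)$.

Since $V$ is nonincreasing, replacing $v^n$ by its positive part saves at least $\frac12\mathbb E\int(v^n_-)^2d\nu$. This must tend to zero, so we may assume $v^n\ge0$.

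Take $q$ from Lemma 2 and set $Y_n=\int_{[0,q]}v^nd\nu$. Then $\mathbb EW(X_n)\ge\mathbb E\widehat W(B_q+Y_n)$, where $\widehat W(x)=\mathbb EW(x+\sqrt{1-q}\,Z)$ is strictly increasing. Hence $Y_n\to0$ in probability.

Let $\chi(x)$ be the optimal remaining cost for $V$ from position $x$ at time $q$. It is nonincreasing and goes from $1$ to $0$. Dynamic programming gives

$$f(V,\nu)\ge\lim_n\mathbb E\chi(B_q+Y_n)=\mathbb E\chi(B_q).$$

But a constant control on $[0,q]$ gives $f(V,\nu)\le\mathbb E\chi(B_q+h)+h^2/(2\nu[0,q])$. The right side has a strictly negative derivative at $h=0$, a contradiction. ∎

## IV. Response of the ground state to new patterns

From now on $\varepsilon>0$. We shall penalize the loss of selected patterns, and so need to treat perturbed costs

$$F(J)=H(J)+\sum_\mu w_\mu\psi(\Delta^\mu(J))\tag{4.1}$$

with random weights $w$ that may depend on $G$.

Let $I$ be an independent uniform set of $k$ indices, and let $G^I$ be $G$ with those rows redrawn. Let $d_k$ be the total variation distance between the laws of $(G,w,I)$ and $(G^I,w,I)$. The weights are not recomputed in the second triple. A sequence of pairs $(G,w)$, with $N\to\infty$ and $M=\alpha N+O(1)$, is called *admissible* if

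$$M^{-1}\,\mathbb E\sum_\mu|w_\mu|\to0,\qquad d_k\to0\ \text{ for every fixed }k.\tag{4.2}$$

Deleting a fixed number of uniformly chosen patterns preserves admissibility, as well as the conclusions of Sec. III.

We write $F_{-I}$ for (4.1) without the terms in $I$, and $K_t(F)=\{J:F(J)\le\min F+t\}$. These sets are compact, since $F$ is lower semicontinuous. The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\max_{v\in T}h\cdot v$, with $h$ standard Gaussian.

The first lemma is a standard ingredient of Dvoretzky's theorem. It says that the width measures how far $k$ new stabilities can be moved, in any prescribed direction.

**Lemma 4.** *Let $T$ be a nonempty compact subset of the centered ball of radius $r$, let $\Gamma$ be a standard Gaussian matrix with $k$ rows, and let $u\in\mathbb R^k$ be a unit vector. With probability at least $1-4e^{-k/2}$,*

$$\max_{v\in T}|\Gamma v|\le\omega(T)+2r\sqrt k,\qquad\min_{v\in T}|\Gamma v-\omega(T)u|\le3r\sqrt k .$$

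*Proof.* The Sudakov–Fernique inequality gives $\mathbb E\max|\Gamma v|\le\omega(T)+r\sqrt k$, and concentration gives the first bound. For the second, let $v$ maximize $u\cdot\Gamma v$. The maximum is within $r\sqrt k$ of $\omega(T)$, except with probability $2e^{-k/2}$. The matrix $(1-uu^{\mathsf T})\Gamma$ is independent of $v$. So the part of $\Gamma v$ orthogonal to $u$ has norm at most $2r\sqrt k$, except with probability $e^{-k/2}$. ∎

Beyond capacity a positive fraction of new patterns must be misclassified. This limits the width of the low-lying states.

**Lemma 5.** *Let $L=|\kappa|+12/\sqrt\varepsilon$ and $8/\varepsilon\le k\le M$. For any number $M$ of patterns and any weights,*

$$\mathbb P\big\{\omega(K_{\varepsilon k/16}(F_{-I}))>L\sqrt k\big\}\le4e^{-k/2}+e^{-\varepsilon^2k/8}+d_k+\mathbb P\Big\{\sum_{I}|w_i|>1\Big\}+\mathbb P\Big\{H_*<\frac{\varepsilon M}2\Big\}.$$

*Proof.* Suppose the width exceeds $L\sqrt k$. Apply Lemma 4 to the redrawn rows, with $r=1$ and $u=(1,\dots,1)/\sqrt k$. It gives a point of $K_{\varepsilon k/16}(F_{-I})$ with at most $9k/(L-\kappa)^2\le\varepsilon k/16$ errors on those rows. If also $\sum_I|w_i|\le1$, the minimizer for $(G^I,w)$ has at most $\varepsilon k/8+1\le\varepsilon k/4$ errors in $I$.

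For $(G,w)$, however, the minimizer is independent of $I$ and has at least $H_*$ errors. When $H_*\ge\varepsilon M/2$, Hoeffding's inequality for sampling without replacement bounds the probability of so few errors in $I$ by $e^{-\varepsilon^2k/8}$. The two probabilities differ by at most $d_k$. ∎

Take $w=0$ and use the lemma with $M+k$ patterns, $k\le M/2$. Then $F_{-I}$ has the law of $H$, and the last probability is exponentially small in $N$ by the bounded differences inequality. Sum over $k$, and use $\omega\le\sqrt N$ at larger scales. For every sequence $t_N\to\infty$ we obtain, with probability tending to one,

$$\omega(K_t(H))\le C\sqrt t\quad\text{for all }t\ge t_N.\tag{4.3}$$

Next we show that the ground state cannot absorb many new patterns by a small displacement. Within a small ball, pushing stabilities beyond $\kappa$ would be wasteful, whereas Lemma 3 says that this happens.

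**Lemma 6.** *There is $r=r(\alpha,\kappa)>0$ such that the following holds for every admissible sequence. Let $J^I$ be the minimizer for $(G^I,w)$. Let $J_0$ be a random unit vector such that the redrawn rows are independent of $(G,w,I,J_0)$. Then*

$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P\{|J^I-J_0|\le r\}=0 .$$

*Proof.* Let $\Gamma$ consist of the redrawn rows, and put $z=\Gamma J_0$ and $\Delta=\Gamma J^I$.

A minimizer for $(G,w)$ has at most $H_*+\sum|w_\mu|$ errors, so Lemma 3 applies to it. Sample its stabilities on $I$, transfer the result to $G^I$ by (4.2), and use the law of large numbers for $z$. With probability tending to one in the stated order of limits, $J^I$ stores a number $j\le(1-\varepsilon/2)k$ of the new patterns, and

$$\sum_I[W(\Delta_i)-W(z_i)]\ge c_1k,\qquad|z|\le2\sqrt k,\qquad\sum_I|w_i|\le1.\tag{4.4}$$

We first find a shorter displacement of the stabilities that stores more patterns. Put $x_i=(\kappa-z_i)_+$, so that $|x|\le A\sqrt k$ with $A=|\kappa|+2$. Let $S_j$ index the $j$ largest $z_i$. The overshoots $o_i=(\Delta_i-\max\{z_i,\kappa\})_+$ satisfy $o_i\ge W(\Delta_i)-W(z_i)$, so $\sum o_i^2\ge c_1^2k$. They vanish on unstored patterns, and on stored ones $|\Delta_i-z_i|\ge x_i+o_i$. Therefore

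$$|\Delta-z|^2\ge\sum_{S_j}x_i^2+c_1^2k .$$

Fix $\zeta>0$ with

$$\zeta\le\varepsilon/8,\qquad 16A^2\zeta\le\varepsilon c_1^2,\qquad 2\zeta\le\sqrt{A^2+c_1^2/2}-A .$$

For $k\ge1/\zeta$, let $j'=j+\lceil\zeta k\rceil$. At least $\varepsilon k/4$ indices lie outside $S_{j'}$, so $x_i^2\le4A^2/\varepsilon$ on $S_{j'}$. Hence $|\Delta-z|^2\ge\sum_{S_{j'}}x_i^2+c_1^2k/2$. The vector $p$ with entries $p_i=x_i\mathbf 1\{i\in S_{j'}\}+\zeta$ thus satisfies

$$|p|\le|\Delta-z|-\zeta\sqrt k.\tag{4.5}$$

We now realize this displacement. Choose $r\le\zeta/3$ with $r^2\le\zeta^3/32$. For $l=0,\dots,k+1$, let $T_l$ be the projection onto $J_0^\perp$ of $\{J\in K_l(F_{-I}):|J-J_0|\le r\}$. If $v$ is the projection of such a $J$, then $|\Gamma J-z-\Gamma v|\le r\sqrt k$.

Conditionally on $(G,w,I,J_0,z)$, the matrix $\Gamma$ is standard Gaussian on $J_0^\perp$. The sets $T_l$ are then fixed, and so are the at most $k+1$ possible vectors $p$. Lemma 4 therefore holds for all nonempty $T_l$ and all $u=p/|p|$, except with probability $4(k+2)^2e^{-k/2}$.

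Suppose $|J^I-J_0|\le r$, and let $l=\lceil F_{-I}(J^I)-\min F_{-I}\rceil\le k+1$. The first bound of Lemma 4 and (4.5) give $\omega(T_l)\ge|p|$. The second gives $J'\in K_l(F_{-I})$ with

$$\big|\Gamma J'-z-\omega(T_l)\,p/|p|\big|\le4r\sqrt k .$$

On $S_{j'}$ we have $z_i+p_i\ge\kappa+\zeta$. So $J'$ stores all of $S_{j'}$ except at most $16r^2k/\zeta^2\le\zeta k/2$ patterns. Its total cost is below that of $J^I$ by at least $\zeta k/2-2$, which is impossible for large $k$. ∎

Sensitivity of the ground state to the disorder is a known source of multiple valleys [15]. We need the stronger conclusion that almost no pattern is stored in all of them.

**Proposition 1.** *For every admissible sequence and $\delta>0$, there are constants $n,t$ and random unit vectors $J_1,\dots,J_n$, lying in $K_t(F)$ with probability tending to one, such that*

$$\limsup_{N\to\infty}M^{-1}\,\mathbb E\,\#\{\mu:\Delta^\mu(J_j)>b-1\text{ for all }j\}\le\delta.\tag{4.6}$$

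*Proof.* We prove the bound with $6\delta$. Deleting a fixed number of random patterns only changes $t$. By Lemma 5 we may therefore assume that, for some constant $C_0$,

$$\mathbb P\{\omega(K_4(F))>C_0\}\le\delta+o(1).\tag{4.7}$$

We shall choose integers $m,n,k$ in this order, and put $R=2m(2C_0+1)$.

*Construction.* Independently for $j=1,\dots,n$, redraw a uniform set of $k$ patterns while keeping $w$. Call the resulting cost $F_j$ and its minimizer $J_j^0$. Take independent standard Gaussian vectors $h_j$, and let $J_j$ minimize

$$F_j(J)+5\cdot\mathbf 1\{h_j\cdot J<R\}.\tag{4.8}$$

With probability tending to one, every $J_j$ lies in $K_{2k+7}(F)$.

*Isolating a valley.* Let $h_j^\perp$ be the part of $h_j$ orthogonal to $J_j^0$. Call $j$ *good* if

$$\omega(K_4(F_j))\le C_0,\qquad h_j\cdot J_j^0\in[R,R+1],\qquad\max_{K_4(F_j)}h_j^\perp\cdot J\le2C_0 .$$

For good $j$, the minimum of (4.8) equals $\min F_j$. The points within $4$ of this minimum form the set

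$$\mathcal B_j=\{J\in K_4(F_j):h_j\cdot J\ge R\}.$$

Each of them has $J\cdot J_j^0\ge(R-2C_0)/(R+1)$, and hence $|J-J_j^0|^2\le1/m$.

Given any $F_j$ satisfying the first condition, the other two hold with probability at least $p_0=\frac12\mathbb P\{R\le Z\le R+1\}$, by independence and Markov's inequality. By admissibility, (4.7) also holds for $F_j$. Thus, outside an event of probability $2\delta+o(1)$, each $j$ is good with conditional probability at least $p_0/2$ given $(G,w)$.

These events are conditionally independent. We can therefore choose $n$, independently of $k$, so that at least $m$ indices are good, except with probability $3\delta+o(1)$. By Lemma 6 we then choose $k$ so that the $J_j^0$ are pairwise more than $r$ apart, except with probability $\delta+o(1)$.

*Testing one pattern.* Take a uniform index $\mu$ and replace $g^\mu$ by a fresh pattern $\gamma$. Repeat the construction with the same weights and the same auxiliary randomness, obtaining $J_j'$. Since $d_1\to0$, the expected fraction in (4.6) equals

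$$\mathbb P\{\gamma\cdot J_j'>b-1\text{ for all }j\}+o(1).$$

The replacement changes (4.8) by a function of oscillation at most $2(1+|w_\mu|)$. This is at most $4$ with probability tending to one, and then $J_j'\in\mathcal B_j$ for every good $j$.

The sets $\mathcal B_j$ and the points $J_j^0$ are independent of $\gamma$. Consider the first $m$ good indices. Sudakov's minoration and the Gaussian Poincaré inequality give, except with probability $\delta$,

$$\min_j\gamma\cdot J_j^0\le-c_0r\sqrt{\ln m}+\delta^{-1/2},$$

with an absolute constant $c_0>0$. Each variable $\max_{\mathcal B_j}\gamma\cdot(J-J_j^0)$ has mean at most $C_0$ and variance at most $1/m$. So all $m$ of them are at most $C_0+\delta^{-1/2}$, except with probability $\delta$.

Choose $m$ at the outset with $c_0r\sqrt{\ln m}\ge C_0+2\delta^{-1/2}+1-b$. Then some $\gamma\cdot J_j'\le b-1$, except with probability $6\delta+o(1)$. ∎

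## V. The cost of keeping selected patterns

We now prove Theorem 1. If it fails, there are sequences $c\to0$, $N$, $\tau$ and $a$, with $c\tau N\ge1$ and $\sigma_\tau(a)\le c$, for which the event $\mathcal E$ in the theorem has probability greater than $\delta$. Necessarily $N\to\infty$. On $\mathcal E$, let $J^\circ$ satisfy (2.2).

The plan is to penalize the loss of selected patterns, and to mask the dependence of the penalty on any single pattern with noise. The masking is the Gaussian mechanism of differential privacy [16]. Put

$$\bar a(G)=\mathbb E[a(G^\tau)\,|\,G,\text{seed}],\qquad w=\ell\,\bar a(G)+s\,\xi,$$

where $\xi$ is an independent standard Gaussian vector in $\mathbb R^M$, and

$$\ell=c^{1/2}\tau,\qquad s^2=c^{3/4}\tau,\qquad t_N=c^{5/8}\tau N .$$

Then $t_N\to\infty$, $t_N\ge c\tau N$ and $s^2N\ll t_N\ll\ell N$. By Jensen's inequality, $\mathbb E|\bar a-a|^2\le cM$.

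*The weights are admissible.* For fixed seed, write $a=\sum_Sa_S$ for the orthogonal Hoeffding decomposition over sets $S$ of patterns. Then $\bar a_S=(1-\tau)^{|S|}a_S$. A uniform $k$-set $I$ meets $S$ with probability at most $k|S|/M$, so

$$\mathbb E|\bar a(G)-\bar a(G^I)|^2\le\frac{2k}M\sum_S|S|(1-\tau)^{2|S|}\,\mathbb E|a_S|^2\le\frac k\tau .$$

The triple $(G^I,\ell\bar a(G^I)+s\xi,I)$ has the law of $(G,w,I)$. Given $G$, $G^I$, $I$ and the seed, it differs from $(G^I,w,I)$ only by a shift of a Gaussian mean. Hence

$$d_k\le\frac\ell s\sqrt{\frac k\tau}=c^{1/8}\sqrt k\to0 .$$

Also $\mathbb E|w_\mu|\le\ell+s\to0$.

*The noise costs less than the penalty.* Let $X(J)=\sum_\mu\xi_\mu\psi(\Delta^\mu(J))$. Condition on $G$ and the seed, and assume $\mathcal E$, (4.3) and $\|G\|\le C\sqrt N$. For $t\ge t_N$ we have $J^\circ\in K_t(H)$. Since $\psi$ is 1-Lipschitz, the Sudakov–Fernique inequality gives

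$$\mathbb E_\xi\max_{K_t(H)}s\,[X(J^\circ)-X(J)]\le s\,\|G\|\,\omega(K_t(H))\le Cs\sqrt{Nt}.$$

The maximum is nonnegative, so it exceeds $t/2$ with probability at most $Cs\sqrt{N/t}$. The sum of these bounds over $t=t_N,2t_N,4t_N,\dots$ tends to zero. Thus, outside an event of vanishing probability,

$$s\,[X(J^\circ)-X(J)]\le t_N+H(J)-H_*\quad\text{for all }J .$$

If $J\in K_{t_N}(F)$, then $F(J)\le F(J^\circ)+t_N$. Combining this with the last bound and (2.2) gives

$$\sum_\mu\bar a_\mu\psi(\Delta^\mu(J))\le\sum_\mu\bar a_\mu\psi(\Delta^\mu(J^\circ))+\frac{3t_N}\ell\le cM+\sum_\mu|\bar a_\mu-a_\mu|+\frac{3t_N}{\ell}.\tag{5.1}$$

The right side is $o(M)$ in probability.

*Conclusion.* Take $J_1,\dots,J_n$ from Proposition 1, with $\delta^2/2$ in place of $\delta$. They lie in $K_{t_N}(F)$ with probability tending to one. Since $\psi=1$ on $(-\infty,b-1]$,

$$\sum_\mu\bar a_\mu\le\#\{\mu:\Delta^\mu(J_j)>b-1\text{ for all }j\}+\sum_{j=1}^n\sum_\mu\bar a_\mu\psi(\Delta^\mu(J_j)).$$

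On $\mathcal E$, up to vanishing probability, the left side is at least $(\delta-o(1))M$, and the double sum is $o(M)$ by (5.1). The expected fraction in (4.6) is therefore at least $\delta^2-o(1)$. This contradicts the bound $\delta^2/2$ and proves Theorem 1. ∎

## VI. Results for learning algorithms

Say that a function of $G$ has *degree* at most $D$ if it is a sum of square integrable functions, each depending on at most $D$ patterns. This includes all polynomials of degree $D$ in the entries.

**Theorem 2.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for $1\le D\le cN$. If $P(G)\in\mathbb R^N$ has degree at most $D$ and $\mathbb E|P|^2\le1/\delta$, then with probability at least $1-\delta$ every unit vector $J$ with $|J-P|\le c$ satisfies*

$$H(J)>H_*+cN/D .$$

Every bounded function has degree at most $M$. The degree needed to locate a ground state in this sense is therefore of order exactly $N$.

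*Proof.* The Hoeffding decomposition gives $\mathbb E|P(G)-P(G^\tau)|^2\le2D\tau/\delta$. For the rule $a_\mu=W(g^\mu\cdot P+2)$, it follows that

$$\sigma_\tau(a)\le\tau+CD\tau/\delta+o(1).$$

Suppose $|J-P|\le c$ and $H(J)\le H_*+cN/D$. When $\|G\|\le C\sqrt N$, all but $Cc^2M$ patterns have $|g^\mu\cdot(J-P)|\le1$. Among these, $a_\mu=1$ whenever $J$ stores $\mu$, and $a_\mu=0$ whenever $\Delta^\mu(J)<\kappa-3$. Since $\varepsilon\le\mathbb P\{Z<\kappa\}<1$, we get $\sum a_\mu\ge(1-\varepsilon)M/2$ for small $c$, outside an event of vanishing probability.

Apply Theorem 1 with $b=\kappa-3$, with $\frac12\min\{\delta,1-\varepsilon\}$ in place of $\delta$, and with $\tau=c'/D$ for a sufficiently small $c'$. Then take $c$ small enough. The condition $N\ge1/c$ absorbs the vanishing terms. ∎

We turn to the algorithm of Refs. [4,6], for $\kappa>0$. Stabilities and errors now refer to $J(t)/|J(t)|$, and we scale so that $|J(0)|=1$. At each step the pattern $\mu$ with the largest stability below $\kappa$ is selected, and

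$$J(t+1)=\rho_tJ(t)+\lambda g^\mu,\tag{6.1}$$

where $\lambda>0$ is the gain. If $\Delta^\mu\ge0$, then $\rho_t=1$. Otherwise $\rho_t\ge1$ may be any factor for which $|J(t+1)|\ge|J(t)|$. Wendemuth's choice is

$$\rho_t=1+\lambda\,\frac{|g^\mu|^2/|J|-\Delta^\mu}{|J|-\Delta^\mu}.$$

It qualifies, because it increases the component along $J$ by $\lambda(|g^\mu|^2-(\Delta^\mu)^2)/(|J|-\Delta^\mu)\ge0$.

**Lemma 7.** *Let $\kappa>0$ and $0<\zeta\le1$. For every $G$ there is $\lambda_0(G,\zeta)>0$ such that, for $\lambda\le\lambda_0$ and any initial vector, every initially stored pattern has $\Delta^\mu(t)\ge\kappa-\zeta$ at all times.*

*Proof.* Call $\kappa-\Delta^\mu$ the depth of pattern $\mu$, and put $R=\max\{1,\max_\mu|g^\mu|\}$. We show by downward induction on sets $T$ of patterns that there is $d_T>0$ with this property: if $\lambda\le d_T$ and all depths in $T$ are at most $d_T$ at some time, then they stay at most $\zeta$ from then on. The lemma follows with $\lambda_0=\min_Td_T$.

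Let $d$ be the minimum of $\zeta$, $\kappa$ and all $d_{T'}$ with $T'\supsetneq T$. Let $\mathcal C_T$ be the set of unit vectors storing $T$. If it is empty, compactness makes the hypothesis void for small $d_T$. Otherwise choose $d_T\le d$ so small that depths at most $d_T$ on $T$ force distance at most $d/R$ from $\mathcal C_T$, and that

$$2d_TR\le d/R,\qquad d_TR^2/\kappa\le d^2/R^2 .$$

We claim that, as long as all patterns outside $T$ are deeper than $d$, a step preserves the property that $J/|J|$ is within $d/R$ of $\mathcal C_T$.

If $J/|J|\in\mathcal C_T$, this holds because a step moves the direction by at most $2\lambda R$. Otherwise some pattern of $T$ is unstored and all depths in $T$ are at most $d$. The selected pattern then belongs to $T$ and has $0\le\Delta^\mu<\kappa$. Let $J_T\in\mathcal C_T$ be nearest to $J/|J|$. As in the classical perceptron convergence proof, the step increases $J\cdot J_T$ by at least $\lambda\kappa$, and $|J|$ by at most $\lambda\kappa+\lambda^2R^2/2$. Hence

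$$J\cdot J_T-(1-d^2/2R^2)\,|J|$$

does not decrease and stays nonnegative. This proves the claim.

The depths in $T$ thus remain at most $d$, up to and including the first time an outside pattern has depth at most $d$. From that time on, the induction hypothesis applies to the enlarged set. ∎

Call an initial unit vector $u(G)$ *stable* if

$$\lim_{\tau\to0}\limsup_{N\to\infty}\mathbb E|u(G)-u(G^\tau)|^2=0$$

and, for some $\delta_0>0$, $\sum_\mu W(g^\mu\cdot u)\ge\delta_0M$ with probability tending to one.

A vector independent of the patterns is stable. So is the Hebb vector $u\propto\sum_\mu g^\mu$. Indeed, redrawing changes the sum by a vector of mean square norm $2\tau MN$, while the sum has squared norm $(1+o(1))MN$. Moreover, the deviations of the patterns from their mean are independent of that mean. The empirical law of the Hebb stabilities therefore tends to that of $Z+\alpha^{-1/2}$.

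**Theorem 3.** *Let $\kappa>0$ and $\alpha>\alpha_c(\kappa)$, and start (6.1) from a stable vector. For every $\delta>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\delta$,*

$$H(J(t))\ge H_*+cN\quad\text{for all }t\ge0\text{ and all }\lambda\le\lambda_0(G,1).$$

*Proof.* Put $a_\mu=W(g^\mu\cdot u)$. Then $\sigma_\tau(a)\le\tau+C\,\mathbb E|u(G)-u(G^\tau)|^2+o(1)$. Theorem 1 therefore applies with a small fixed $\tau$, with $b=\kappa-1$, and with $\frac12\min\{\delta,\delta_0\}$ in place of $\delta$. Only initially stored patterns have $a_\mu>0$. By Lemma 7, the weighted sum in (2.2) vanishes along the whole trajectory. ∎

At large load the size of the excess can be estimated directly.

**Proposition 2.** *For $\kappa>0$ there are $c,C>0$ such that the following holds for $\alpha\ge C$, with probability tending to one. If (6.1) starts from the Hebb vector $u$ and $\lambda\le\lambda_0(G,1/\alpha)$, then*

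$$H(u)-\min_tH(J(t))\le CN\ln\alpha,\qquad H(u)-H_*\ge cN\sqrt\alpha .$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [17]. With probability tending to one, for every difference of two half-spaces, the Gaussian measure and the empirical measure are each at most twice the other plus $C\alpha^{-1}\ln\alpha$.

Write $J=J(t)/|J(t)|$. By Lemma 7, the set $\{g:g\cdot u\ge\kappa,\ g\cdot J<\kappa-1/\alpha\}$ contains no pattern. So $\{g\cdot u\ge\kappa>g\cdot J\}$ has Gaussian measure at most $C\alpha^{-1}\ln\alpha$. By symmetry the same holds for $\{g\cdot J\ge\kappa>g\cdot u\}$, which thus contains at most $CN\ln\alpha$ patterns. This is the first bound.

For the second, let $z$ be the vector of centered Hebb stabilities, and let $v$ be the unit vector along the part of $G^{\mathsf T}z$ orthogonal to $u$. Given $u$ and $z$, the restriction of $G$ to $u^\perp$ is a standard Gaussian matrix with its column means removed. As in Lemma 4, $Gv$ is $(1+o(1))\sqrt N z/|z|$ plus standard Gaussian noise orthogonal to $z$ and to the constant vector.

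For $r^2+s^2=1$, the stabilities of $ru+sv$ thus have a Gaussian limit law with mean $r/\sqrt\alpha$ and variance $(r+s/\sqrt\alpha)^2+s^2$. With $\Phi$ the normal distribution function, the error per pattern tends to

$$\Phi(\kappa)-\Phi'(\kappa)\,r(1+s\kappa)\,\alpha^{-1/2}+O(1/\alpha).$$

The Hebb vector is the case $s=0$, and $r(1+s\kappa)>1$ for small $s>0$. ∎

At large load the algorithm therefore closes only a fraction $O(\alpha^{-1/2}\ln\alpha)$ of the gap between its starting point and the optimum.

The point $\alpha=\kappa=1$ simulated in Ref. [4] satisfies the assumptions of Theorem 3. For Gaussian patterns and small gain, a discrepancy from the theoretical error remains there after both the size and the running time are sent to infinity.

We do not obtain its numerical value. Nor do we cover the exact settings of that simulation, which used uniformly distributed entries and gain $1/N$, since $\lambda_0$ is not quantified. For Gaussian patterns, however, Theorem 1 constrains every modification of the algorithm, at any gain. To approach the theoretical error, it must drive a positive fraction of the patterns stored by the Hebb vector to negative stability.
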